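# Trading class labels for cost feedback in selective sampling under the multiclass logistic model

Claude

*Autonomous unpublished manuscript*

## Abstract

When the cost of a prediction depends only on the group that contains the true class, must a selective sampler still ask for the class? We study this question in the bounded multiclass logistic model with dimension $d$ and margin $\epsilon$, on streams fixed in advance. Each query returns either the class or only its vector of costs. For block-structured costs and a fixed number of classes, the optimal trade-off is a staircase. Suppose that the groups have at least $k$ classes and that $\epsilon\le d^{-(k+1)(k+2)/2}$. Then, up to logarithmic factors, with any budget of class queries between $d\epsilon^{-2/(k+1)}$ and $d\epsilon^{-2/k}$, a total of $d^k/\epsilon^2$ cost queries is necessary and sufficient for small regret on long streams. With no class queries, two groups of $\lceil\log(1/\epsilon)\rceil$ classes and $d$ large in terms of $\epsilon$, the query complexity is $d^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}$.

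## 1. Introduction

Agarwal (2013) extended selective sampling from binary problems (Cesa-Bianchi et al., 2009; Dekel et al., 2010) to cost-sensitive multiclass prediction under a generalized linear model (GLM). For a fixed number of classes and margin $\epsilon$, his algorithm has regret $\widetilde O(d/\epsilon)$ and requests $\widetilde O(d^2/\epsilon^2)$ labels. One of his examples is a block-structured cost matrix, for which only the total probability of each group of classes matters. His algorithm nevertheless estimates every class probability, and its bounds worsen with the group size. In his Section 4.2 he suspects that a GLM leaves no way around this.

We ask an information-theoretic version of his question: how often must a learner see the individual class, if it can also ask for the group alone? Group labels may be much cheaper to obtain. They also reveal the cost of every prediction, so a learner who sees them on every round has regret $\widetilde O(d/\epsilon)$ without seeing a single class.

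Selective sampling behaves differently. Already in the bounded logistic model, a learner with fewer than order $d\epsilon^{-2/k}$ class labels needs order $d^k/\epsilon^2$ group labels, or else its regret grows linearly. This holds for every $k$ up to the group size, when $d$ is large and $\epsilon$ is small. We then give an algorithm that attains every corner of this staircase, up to logarithmic factors, on streams fixed in advance and for $\epsilon$ polynomially small in $d$. For example, among $\widetilde O(d/\epsilon^2)$ queries, only $\widetilde O(d/\epsilon)$ need to reveal the class. Going below order $d/\epsilon$ multiplies the total by $d$. We also find the leading order of the exponent of $d$ when no class labels are available. Our results concern $d$ and $\epsilon$; we do not optimize the dependence on the number of classes.

Mo et al. (2016) proposed querying labels finer than the target concept. Other mixtures of strong and weak queries appear in Zhang & Chaudhuri (2015) and Hu et al. (2019). Fotakis et al. (2021) learn from coarse labels when the coarsening preserves information about the fine label, which a fixed partition into groups does not. Xu et al. (2026) divide a budget between fine and aggregated responses in a linear model, with the aim of predicting the fine response. For a single kind of query, Krishnamurthy et al. (2019) and Sekhari et al. (2023) give general bounds through disagreement coefficients, the eluder dimension and the star number. To our knowledge, neither the trade-off above nor the complexity of group queries in the logistic model was known.

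Our lower bound hides one exceptional point among many, as in star-number arguments (Hanneke & Yang, 2015; Sekhari et al., 2023). The fact that a signal of degree $k$ along an unknown direction takes $d^k$ samples to find is known from bandits (Huang et al., 2021; Rajaraman et al., 2024). We produce such a signal inside the logistic model by the classical device of matching moments (see Wu & Yang, 2020). The matching algorithm takes most of the work.

Section 2 gives the model, Section 3 the algorithm and Section 4 the results. All proofs are in the supplement.

## 2. Setup and assumptions

### 2.1. The multiclass logistic model

We use Example 1 of Agarwal (2013). There are $K$ classes, and $p_i(u)=e^{u_i}/\sum_j e^{u_j}$ for $u\in\mathbb R^K$. Let $\mathcal W$ be the set of $K\times d$ matrices whose rows have Euclidean norm at most 1.

**Assumption 1.** *The covariates $x_1,\dots,x_T$ lie in the unit ball of $\mathbb R^d$. They are fixed in advance and revealed one at a time. The labels are independent, with $y_t\sim p(W^*x_t)$ for an unknown $W^*\in\mathcal W$.*

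By conditioning, this covers i.i.d. covariates.

### 2.2. Costs, regret and margin

Predicting $a$ when the label is $i$ costs $C(i,a)\in[0,1]$. Write $g_a(u)=\sum_i p_i(u)C(i,a)$. The *excess cost* of $a$ on round $t$ is $g_a(W^*x_t)-\min_{a'}g_{a'}(W^*x_t)$, and the regret $R_T$ is the total excess cost of the learner's predictions.

Let $T_\epsilon$ count the rounds on which some prediction has excess cost in $(0,\epsilon]$. The stream has *margin $\epsilon$* if $T_\epsilon=0$. This definition ignores exact ties, which always occur in the following example.

**Example 1 (Block-structured costs).** *The classes form $r\ge2$ groups of size $m$, so $K=rm$. The cost $C(i,a)$ is 0 if $i$ and $a$ share a group, and 1 otherwise.*

### 2.3. Two kinds of queries

After predicting on round $t$, the learner may make one query. A *class query* returns $y_t$. A *cost query* returns the row $C(y_t,\cdot)$, which in Example 1 identifies the group of $y_t$ and nothing more. We denote their numbers by $N^{\rm cl}$ and $N^{\rm co}$.

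Throughout, $\epsilon\in(0,1)$ and $\ell=\log(edT/\epsilon)$. The symbols $O(\cdot)$ and $\lesssim$ hide constants that depend only on $K$ and on the degree parameter $k$.

## 3. Selective sampling with class and cost queries

About $d/\tau^2$ class queries locate the logits to accuracy $\tau$. Around such an estimate, $g_a(Wx_t)$ is a polynomial of degree $k$ in $W$, up to a remainder of order $\tau^{k+1}$. Cost queries can then learn the $O(d^k)$ monomials of $W^*$ by linear regression. This suggests taking $\tau^{k+1}\approx\epsilon$.

The difficulty is that regression can amplify the remainder by a factor $d^{k/2}$ at an individual point. Our algorithm detects those points. It builds random imitations of the remainder, called *probes*, and trusts the regression only where it also predicts all the probes correctly.

Fix $k\ge0$. Choose a large constant $c_1$ and then a small constant $c_0$, both depending only on $K$ and $k$. Set

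$$\tau=c_0\min\Big\{(\epsilon/\sqrt\ell)^{\frac1{k+1}},\ d^{-1-k/2}\Big\},\qquad \eta=\frac{\tau}{\sqrt\ell},\qquad \alpha=\frac{c_0\epsilon}{\sqrt\ell},\tag{1}$$

$$L=\lceil c_1\ell\rceil,\qquad n=\lceil c_1d^k\ell/\alpha^2\rceil,\qquad H=\lceil\log_2T\rceil .$$

### 3.1. Class queries

We keep $J=1+(H+1)L(k+1)$ estimators of the logits. Estimator $j$ owns a set $Q_j$ of rounds, initially empty.

For a set $A$ of rounds, let $M_A=\eta^2I+\sum_{s\in A}x_sx_s^T$. Call a nonempty set $A$ *flat* if $\|x_s\|_{M_A^{-1}}\le\eta$ for all $s\in A$. Unions of flat sets are flat, and the largest flat subset of a set is found by repeatedly deleting violators.

Estimator $j$ is *ready* on round $t$ if $Q_j\cup\{t\}$ has a flat subset containing $t$. Let $A\cup\{t\}$ be the largest one, with $A\subseteq Q_j$. The estimator then outputs $u_t^j=\widehat Wx_t$, where $\widehat W$ minimizes

$$-\sum_{s\in A}\log p_{y_s}(Wx_s)+\frac{\eta^2}{2}\|W\|_F^2\tag{2}$$

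over matrices whose columns sum to zero.

### 3.2. Cost queries

One estimator is the *pilot*, and we write $b_t$ for its output. Each *level* $h\in\{0,\dots,H\}$ receives $L$ disjoint tuples of $k+1$ of the other estimators. No estimator serves two levels.

The following procedure runs separately for each prediction $a$; write $g=g_a$. Let $\theta(W)=(1,W,\dots,W^{\otimes k})$, a vector of dimension $O(d^k)$. Expanding in powers of $W$ defines a known feature vector $\phi_t$ with

$$\langle\phi_t,\theta(W)\rangle=\sum_{i=0}^k\frac1{i!}D^ig(b_t)[Wx_t-b_t,\dots,Wx_t-b_t].$$

A tuple $(j_0,\dots,j_k)$ defines the probe

$$\pi_t=\frac1{(k+1)!}D^{k+1}g(b_t)\big[u_t^{j_0}-b_t,\dots,u_t^{j_k}-b_t\big].\tag{3}$$

Each level stores its own set $S$ of rounds, initially empty. When round $t$ reaches the level, define

$$V=I+\sum_{s\in S}\phi_s\phi_s^T,\qquad \lambda_s=\phi_t^TV^{-1}\phi_s,\qquad \Lambda(f)=f_t-\sum_{s\in S}\lambda_sf_s .$$

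Thus $\Lambda(f)$ is the error of ridge regression in predicting the sequence $f$ at round $t$.

---

**Algorithm 1** (round $t$)

1. If some estimator is not ready, request a class query and add $t$ to $Q_j$ for the first such $j$. Go to step 3.
2. For each $a$, visit the levels $h=0,1,\dots$ in order:
   - (i) Toss a fresh coin with success probability $q_h=\min\{1,n2^h/T\}$. If it succeeds, or if $\|\phi_t\|_{V^{-1}}>\alpha$, request a cost query, add $t$ to $S$, and stop.
   - (ii) Otherwise, if all $L$ probes of the level have $|\Lambda(\pi)|\le\epsilon/8$, set $\hat g_a=\sum_{s\in S}\lambda_sC(y_s,a)$ and stop.
   - (iii) Otherwise, pass to level $h+1$.
3. If a query was requested, take all the $\hat g_a$ from the fallback forecaster instead.
4. Predict $\arg\min_a\hat g_a$. Then make the requested query, if any.

---

Step 2 terminates because $q_H=1$. For $k=0$ we replace it by $\hat g_a=g_a(b_t)$.

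The *fallback forecaster* runs on the queried rounds only. For each $a$, it predicts $C(y_t,a)$ by exponential weights under square loss, with experts $x\mapsto g_a(Wx)$ for $W$ in a $1/T$-net of $\mathcal W$.

Some ingredients have precedents. Levels that preserve independence go back to Auer (2002). Jun et al. (2021) use small leverages to control the logistic estimator. Multilinear forms in independent estimates, as in (3), are used for bias reduction by Koltchinskii & Li (2023); here they serve as a test.

## 4. Main results and their consequences

### 4.1. Regret and query complexity

We begin with the lower bound.

**Theorem 1.** *Consider Example 1. Let $1\le k\le m$, $d\ge1024k^2$ and $\epsilon\le 1/(4^{k+1}K(k-1)!)$. There are a distribution of covariates and a finite family in $\mathcal W$, each member giving margin $\epsilon$ on the whole support, with the following property. Suppose that on i.i.d. covariates, for every member of the family, an algorithm satisfies*

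$$\mathbb EN^{\rm cl}\le\frac{2^{-12}\,d}{k^4(K\epsilon)^{2/k}}\qquad\text{and}\qquad \mathbb EN^{\rm co}\le\frac{2^{-12}}{(r\epsilon)^2}\Big(\frac d{4k^2}\Big)^k .$$

*Then $\mathbb ER_T\ge\epsilon T/(2d^k)$ for some member.*

The upper bound applies to every cost matrix.

**Theorem 2.** *Under Assumption 1, for every $C\in[0,1]^{K\times K}$ and $k\ge0$, Algorithm 1 satisfies*

$$\mathbb ER_T\le\epsilon T_\epsilon+O(d\ell/\epsilon),\tag{4}$$

$$\mathbb EN^{\rm cl}\lesssim\ell^5\big(d\epsilon^{-2/(k+1)}+d^{k+3}\big),\qquad \mathbb EN^{\rm co}\lesssim\ell^3d^k/\epsilon^2 .$$

*For $k=0$ it makes no cost queries.*

To combine the two, consider algorithms with $\mathbb EN^{\rm cl}\le B$ and $\mathbb ER_T\le\sqrt T$ on all instances of Assumption 1 with margin $\epsilon$. Let $\mathcal Q(B)$ be the infimum of the worst-case $\mathbb EN^{\rm co}$ over these algorithms.

**Corollary 1 (The staircase).** *Consider Example 1 and let $1\le k\le m$. There are constants $c,c',d_0>0$ depending only on $K$ such that the following holds. If $d\ge d_0$, $\epsilon\le d^{-(k+1)(k+2)/2}$, $T\ge(d^k/\epsilon)^3$ and*

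$$c'\ell^5\,d\epsilon^{-2/(k+1)}\le B\le c\,d\epsilon^{-2/k},$$

*then*

$$c\,d^k/\epsilon^2\le\mathcal Q(B)\le c'\ell^3\,d^k/\epsilon^2 .$$

Indeed, the condition on $\epsilon$ absorbs the term $d^{k+3}$ in Theorem 2. The condition on $T$ gives $O(d\ell/\epsilon)\le\sqrt T<\epsilon T/(2d^k)$.

For $m\ge3$ and $\epsilon\le d^{-10}$, the first steps are as follows, up to constants and powers of $\ell$.

| Class queries allowed | Cost queries necessary and sufficient |
|---|---|
| above $d/\epsilon^2$ | $0$ |
| from $d/\epsilon$ to $d/\epsilon^2$ | $d/\epsilon^2$ |
| from $d/\epsilon^{2/3}$ to $d/\epsilon$ | $d^2/\epsilon^2$ |
| from $d/\epsilon^{1/2}$ to $d/\epsilon^{2/3}$ | $d^3/\epsilon^2$ |

We add three comments.

(a) Consecutive ranges of $B$ meet up to logarithmic factors, so the positions of the jumps are determined along with their heights. Within a step, polynomially many extra class labels save at most a polylogarithmic factor.

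(b) The threshold $\sqrt T$ is only a convenience. Theorem 2 gives regret logarithmic in $T$, with the same dependence on $d$ and $\epsilon$ as in Agarwal (2013). Theorem 1 gives regret linear in $T$.

(c) For fixed $K$ and $k$, only the fallback forecaster takes superpolynomial time. Predicting arbitrarily on queried rounds keeps the query bounds and gives expected regret at most $\epsilon T_\epsilon+\mathbb EN^{\rm cl}+\mathbb EN^{\rm co}+O(1)$.

### 4.2. Learning from cost queries alone

Theorem 1 applies with $B=0$ for $k$ as large as about $\log(1/\epsilon)/\log\log(1/\epsilon)$, if the groups have logarithmic size. A different algorithm matches this exponent.

**Theorem 3.** *Let $C\in[0,1]^{K\times K}$ and $(k+1)!\ge256/\epsilon$. Under Assumption 1, some algorithm makes no class queries, satisfies (4), and has $\mathbb EN^{\rm co}\lesssim\ell^2d^{k+1}/\epsilon^2$.*

**Corollary 2.** *Take two groups of size $m=\lceil\log(1/\epsilon)\rceil$, let $d$ be sufficiently large in terms of $\epsilon$, and let $T=d^{3m}$. Then, as $\epsilon\to0$,*

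$$\mathcal Q(0)=d^{\,(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)} .$$

To see this, let $k_-$ be the largest $k$ with $4^{k+1}K(k-1)!\le1/\epsilon$, and let $k_+$ be the smallest with $(k+1)!\ge256/\epsilon$. By Stirling's formula, both are $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$. In particular, $k_-\le m$ for small $\epsilon$. Theorems 1 and 3 then give $d^{k_--1}\le\mathcal Q(0)\le d^{k_++2}$ for large $d$.

With class queries, the exponent of $d$ is bounded independently of $\epsilon$. No method that sees labels only through their costs can have this property.

### 4.3. General links

Agarwal (2013) allows labels drawn from $\nabla\Phi(W^*x)$ for any strongly convex and smooth $\Phi$. The savings of Theorem 2 do not extend to this whole family.

**Proposition 1.** *Consider Example 1 with $r=2$ and $m\ge2$, and let $\epsilon\le1/(36\sqrt K)$. There is a function $\Phi$, 1-strongly convex and 3-smooth on the vectors with zero sum, with the following property. For every $k\ge1$ and $d\ge1024k^2$, the conclusion of Theorem 1 holds for labels drawn from $\nabla\Phi(W^*x)$, with the budgets*

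$$\mathbb EN^{\rm cl}\le2^{-16}\frac d{k^2\epsilon^2},\qquad \mathbb EN^{\rm co}\le2^{-16}\frac{(d/4)^k}{\epsilon^2}.$$

For this link, $\mathrm{poly}(d)/\epsilon^2$ cost queries cannot bring the number of class queries below order $d/\epsilon^2$.

## 5. Discussion

Distinctions that do not affect the cost can still govern the query complexity. Class labels respond to a change in the weights at first order, while group labels can respond only at order $k$. In the regime of Corollary 1, this accounts for the whole trade-off.

Several cases remain open. We do not know the trade-off beyond step $k=m$, or whether the additive term $d^{k+3}$ can be removed. Algorithm 1 needs $\epsilon$ as an input. Its analysis also uses the fact that the stream does not react to the learner, so adaptive streams may have a different trade-off.

# Supplementary material

## A. Proofs of the lower bounds

Both lower bounds use the same covariates and the same reduction to testing.

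### A.1. Covariates and a testing lemma

By Bertrand's postulate there is a prime $q$ with $d/4\le q\le(d-1)/2$, and $q>k$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $k$ with $f(0)=0$, form the unit vector

$$q^{-1/2}\big(e^{2\pi\mathrm i f(v)/q}\big)_{v\in\mathbb F_q}\in\mathbb C^q\cong\mathbb R^{2q}\subseteq\mathbb R^{d-1}.$$

Call these vectors $z_1,\dots,z_P$, where $P=q^k$. Weil (1948) proved that $|\sum_ve^{2\pi\mathrm if(v)/q}|\le(\deg f-1)\sqrt q$ when $1\le\deg f<q$. Hence $s_{Ij}=\langle z_I,z_j\rangle$ satisfies

$$|s_{Ij}|\le\mu:=k/\sqrt q\le1/16\qquad(I\ne j).$$

Since $1/P\le\mu^{2k}\le\mu^2\le4k^2/d$, every $j$ satisfies

$$\frac1P\sum_Is_{Ij}^2\le\frac{8k^2}d,\qquad\frac1P\sum_Is_{Ij}^{2k}\le2\Big(\frac{4k^2}d\Big)^k.\tag{5}$$

The covariates are i.i.d. and uniform on the points $x^{(j)}=(z_j,1)/\sqrt2$. Given models $W^0,\dots,W^P$, let $\mathbb P_I$ be the law under $W^I$ of the covariates, the learner's actions and the answers it receives.

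**Lemma 1.** *Suppose that under $W^0$, predictions in group 1 have excess cost above $\epsilon$ at every point. Suppose that under $W^I$, for $I\ge1$, predictions outside group 1 have excess cost above $\epsilon$ at $x^{(I)}$. If $\frac1P\sum_{I\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_I)\le1/8$, then $\max_{I\ge0}\mathbb E_IR_T\ge\epsilon T/(2d^k)$.*

*Proof.* By the inequalities of Pinsker and Jensen, the distances $\mathrm{TV}_I=\mathrm{TV}(\mathbb P_0,\mathbb P_I)$ average at most $1/4$. Let $f_{t,I}$ be the probability, given the past, that the learner predicts in group 1 if $x_t=x^{(I)}$. Since $x_t$ is independent of the past,

$$\mathbb E_0R_T\ge\frac\epsilon P\sum_{t,I}\mathbb E_0f_{t,I},\qquad \mathbb E_IR_T\ge\frac\epsilon P\sum_t\big(1-\mathrm{TV}_I-\mathbb E_0f_{t,I}\big).$$

Averaging the second bound over $I$ and using the first gives

$$\frac1P\sum_{I\ge1}\mathbb E_IR_T+\frac1P\mathbb E_0R_T\ge\frac{3\epsilon T}{4P}.$$

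So the maximum is at least $3\epsilon T/(8P)$, and $P\le(d/2)^k$. □

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_I)$ is the $\mathbb P_0$-expectation of the sum, over all queries, of the divergence between the two laws of the answer.

### A.2. Proof of Theorem 1

*Matching moments.* Give each class a slope $\kappa_i$. In group 1, the first $k$ classes have slopes $\cos(2\pi i/k)$ for $i=1,\dots,k$. In every other group, the first $k$ classes have slopes $\cos((2i+1)\pi/k)$. All remaining slopes are 0.

Let $A(t)$ and $B(t)$ be the sums of $e^{\kappa_it}$ over groups 1 and 2. The binomial theorem gives

$$\sum_{i=1}^k\cos^\nu\Big(\vartheta+\frac{2\pi i}k\Big)=\frac k{2^\nu}\sum_{j:\ k\mid\nu-2j}\binom\nu j\cos\big((\nu-2j)\vartheta\big).$$

Subtracting the value at $\vartheta=\pi/k$ from the value at $\vartheta=0$ shows that

$$\Gamma(t):=A(t)-B(t)=\sum_{\nu\ge0}\frac{\gamma_\nu t^\nu}{\nu!},\qquad\gamma_\nu=\frac{2k}{2^\nu}\sum_{j:\ (\nu-2j)/k\text{ an odd integer}}\binom\nu j .$$

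The $\gamma_\nu$ are nonnegative, vanish for $\nu<k$, and satisfy $\gamma_k=4k2^{-k}$. Hence, for $t\ge0$ and $|s|\le1$,

$$\Gamma(t)\ge\frac{4(t/2)^k}{(k-1)!},\qquad|\Gamma(ts)|\le|s|^k\,\Gamma(t).$$

Choose $\omega>0$ with $\Gamma(\omega)=16K\epsilon$. The first inequality gives $\omega\le8k(K\epsilon)^{1/k}$. Together with the assumption on $\epsilon$, it also gives $\omega\le1/2$.

Let $\rho(s)=\log\big(A(\omega s)/B(\omega s)\big)$. On $[-1/2,1/2]$, both $A$ and $B$ lie between $me^{-1/2}$ and $me^{1/2}$. The mean value theorem therefore gives

$$\rho(1)\ge9r\epsilon,\qquad|\rho(s)|\le27r\epsilon|s|^k\quad(|s|\le1).\tag{6}$$

*The models.* Let $\beta_i$ equal $-4r\epsilon$ in group 1, $0$ in group 2, and $-1/2$ elsewhere. Row $i$ of $W^I$ is $\sqrt2(\omega\kappa_iz_I,\beta_i)$, and row $i$ of $W^0$ is $\sqrt2(0,\beta_i)$. As $r\epsilon\le1/16$, all these matrices lie in $\mathcal W$.

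Under $W^I$, the group probabilities at $x^{(j)}$ are proportional to

$$\big(e^{\rho(s_{Ij})-4r\epsilon},\ 1,\ e^{-1/2},\dots,e^{-1/2}\big).$$

Under $W^0$ the same holds with $\rho$ replaced by 0.

By (6) and $\mu\le1/16$, group 1 is the most likely when $j=I$, and group 2 is the most likely in every other case. In each case the best group leads every other by a factor of at least $e^{2r\epsilon}$. Its probability is at least $1/r$, so each gap is at least $(1-e^{-2r\epsilon})/r>\epsilon$. This proves the margin condition and the first two hypotheses of Lemma 1.

*Information.* Hoeffding's lemma gives $\mathrm{KL}(p(u)\|p(u+v))\le(\max_iv_i-\min_iv_i)^2/8$. A class query at $x^{(j)}$ therefore contributes at most $\omega^2s_{Ij}^2/2$. The same inequality, applied to the group probabilities, shows that a cost query contributes at most $\rho(s_{Ij})^2/8\le92(r\epsilon)^2s_{Ij}^{2k}$. By (5),

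$$\frac1P\sum_I\mathrm{KL}(\mathbb P_0\|\mathbb P_I)\le\frac{256k^4(K\epsilon)^{2/k}}d\,\mathbb E_0N^{\rm cl}+184(r\epsilon)^2\Big(\frac{4k^2}d\Big)^k\mathbb E_0N^{\rm co}\le\frac18 .$$

Lemma 1 completes the proof. □

### A.3. Proof of Proposition 1

Let $w$ equal $K^{-1/2}$ on group 1 and $-K^{-1/2}$ on group 2. Let $v$ be a unit vector with zero sum that is supported on group 1. Put $\delta=4\epsilon/\sqrt K$ and $p^\circ=\mathbf 1/K-\delta w/2$. With $\Pi$ the projection onto $\mathbf 1^\perp$, define

$$\Phi(u)=\langle p^\circ,u\rangle+\tfrac12\|\Pi u\|^2+\tfrac12\big(\langle v+w,u\rangle-\delta\big)_+^2 .$$

Since $\|v+w\|^2=2$, this function has the stated convexity and smoothness.

Take $W^0=0$ and $W^I=2\sqrt2\,\delta\,v\,(z_I,0)^T$. With $s=s_{Ij}$,

$$\nabla\Phi(W^Ix^{(j)})=p^\circ+2\delta s\,v+\delta(2s-1)_+(v+w).$$

For all $|s|\le1$, this vector sums to 1, lies within $4\delta|s|$ of $p^\circ$, and has entries at least $1/(2K)$. The probability of group 1 minus that of group 2 is $2\epsilon$ if $j=I$. It is $-2\epsilon$ if $j\ne I$, and also under $W^0$.

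Bounding KL by $\chi^2$, a class query contributes at most $2K(4\delta s)^2=512\epsilon^2s^2$. A cost query contributes nothing if $j\ne I$, and at most $512\epsilon^2$ otherwise. By (5) and $P\ge(d/4)^k$, the average divergence is at most $1/8$. Lemma 1 applies. □

## B. Proofs of the upper bounds

We first bound the class queries and expand the logit estimates to first order. We then show that each level passes on few rounds, and that the estimates accepted by the probes are accurate.

Each elementary concentration bound below is used with failure probability $O(e^{-4\ell})$. There are $O(dT\ell^2)=O(e^{3\ell})$ of them, so all hold together with probability $1-O(1/T)$. We call this the *good event*. Its complement adds $O(1)$ to each expectation.

### B.1. Standard tools

In Facts 1 and 2, $V_t=\lambda I+\sum_{s<t}\phi_s\phi_s^T$ for vectors $\phi_1,\dots,\phi_N\in\mathbb R^D$.

**Fact 1** (Abbasi-Yadkori et al., 2011, Lemma 11). *If all $\|\phi_t\|\le R$, then*

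$$\sum_t\min\{1,\|\phi_t\|_{V_t^{-1}}^2\}\le2\log\det(V_{N+1}/\lambda)\le2D\log(1+NR^2/\lambda).$$

**Fact 2** (Zhdanov & Kalnishkan, 2013). *For real numbers $f_t$, let $\hat f_t=\phi_t^TV_t^{-1}\sum_{s<t}\phi_sf_s$. Then*

$$\sum_t\frac{(f_t-\hat f_t)^2}{1+\|\phi_t\|^2_{V_t^{-1}}}=\min_\theta\Big\{\lambda\|\theta\|^2+\sum_t(f_t-\langle\theta,\phi_t\rangle)^2\Big\}\le\sum_tf_t^2 .$$

**Fact 3** (Cesa-Bianchi & Lugosi, 2006, Section 3.3). *For square loss on $[0,1]$, the exponentially weighted average of $N$ experts with learning rate $1/2$ has regret at most $2\log N$.*

**Fact 4** (Russo & Van Roy, 2013, Proposition 2). *Let $\mathcal F$ be a class of $[0,1]$-valued functions with a $1/T$-cover of size $N$ in the supremum norm. Suppose that observations in $[0,1]$ have conditional mean $f^*(x_s)$, with $f^*\in\mathcal F$, at adaptively chosen points $x_s$. With probability $1-\delta$, for all $t\le T$, the least-squares fit $\hat f$ to the first $t$ observations satisfies $\sum_{s\le t}(\hat f(x_s)-f^*(x_s))^2=O(\log(eNT/\delta))$.*

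**Lemma 2.** *Suppose that an algorithm predicts as in steps 3 and 4 of Algorithm 1. Suppose also that with probability $1-O(1/T)$, on every unqueried round, $|\hat g_a-g_a(W^*x_t)|\le\epsilon/2$ for all $a$. Then (4) holds.*

*Proof.* Rounds with excess cost at most $\epsilon$ contribute at most $\epsilon T_\epsilon$. On the stated event, these include all unqueried rounds.

The excess cost of a round is at most $2\max_a|\hat g_a-g_a(W^*x_t)|$. If it exceeds $\epsilon$, it is therefore at most $(4/\epsilon)\sum_a(\hat g_a-g_a(W^*x_t))^2$.

The logarithm of the size of the net is $O(d\ell)$. By Fact 3, the forecaster's square loss on queried rounds exceeds that of $g_a(W^*\cdot)$ by $O(d\ell)$. Both the forecast and the decision to query precede $y_t$. Taking expectations gives

$$\mathbb E\sum_{t\text{ queried}}(\hat g_a-g_a(W^*x_t))^2\lesssim d\ell .$$

Summing over $a$ proves the lemma. □

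### B.2. The logit estimates

Let $\overline W$ be $W^*$ with its mean row subtracted from every row, and put $u_t^*=\overline Wx_t$. Then $p(u_t^*)=p(W^*x_t)$ and $\|\overline W\|_F\le\sqrt K$. Every class has probability at least $p_{\min}=e^{-2}/K$. Let $\xi_s$ be the indicator vector of $y_s$ minus $p(u_s^*)$.

The sets $Q_j$ are disjoint and depend only on the covariates, so they are not random.

**Lemma 3.** *Each $Q_j$ has size $O(d\ell/\eta^2)$.*

*Proof.* The set $Q_j$ has no flat subset. Otherwise estimator $j$ would have been ready on the last round of that subset, and that round would not have been added.

We can therefore empty $Q_j$ by repeatedly deleting from the remaining set $A$ an element with $\|x_s\|_{M_A^{-1}}>\eta$. List the elements in reverse order of deletion. The inequality persists when $M_A$ is replaced by the smaller matrix built from the predecessors of $s$ in this list. Fact 1 gives $|Q_j|\eta^2\le2d\log(1+T/\eta^2)$. □

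Since $J\lesssim\ell^2$, we get $N^{\rm cl}\lesssim\ell^4d/\tau^2$. By (1), this is the bound on class queries in Theorem 2.

**Lemma 4.** *On every round without a class query, $u_t^j=u_t^*+e_t^j+\nu_t^j$, where $e_t^j$ is a linear function of $(\xi_s)_{s\in Q_j}$ with nonrandom coefficients. On the good event,*

$$\|e_t^j\|\lesssim\tau,\qquad\|\nu_t^j\|\lesssim d\tau^2\le\tau .$$

*The implied constants do not depend on $c_0$ or $c_1$.*

*Proof.* Let $A$ be the set in (2) and $M=M_A$. Flatness gives $x_tx_t^T\preceq\eta^2M_{A\cup\{t\}}$, so $M\succeq(1-\eta^2)M_{A\cup\{t\}}$. Hence $\|x_s\|_{M^{-1}}\le2\eta$ for $s\in A\cup\{t\}$.

We work in the space of matrices with zero column sums, with the norm $\|\Delta\|_M^2=\eta^2\|\Delta\|_F^2+\sum_{s\in A}\|\Delta x_s\|^2$. Then

$$\|\Delta x_s\|\le2\eta\|\Delta\|_M\qquad(s\in A\cup\{t\}).\tag{7}$$

The gradient of (2) at $\overline W$ is $G=\eta^2\overline W-\sum_s\xi_sx_s^T$, and its dual norm is $\|GM^{-1/2}\|_F$. Each entry of $\sum_s\xi_s(M^{-1/2}x_s)^T$ is a weighted sum of independent bounded centered variables, with squared weights summing to at most 1. By Hoeffding's inequality, the dual norm is $O(\sqrt{d\ell})$.

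On the ball $\|W-\overline W\|_M\le1/(2\eta)$, inequality (7) keeps all class probabilities at the points of $A$ above $\gamma=e^{-4}/K$. For such a distribution $p$ and any $v\perp\mathbf 1$,

$$v^T(\operatorname{diag}p-pp^T)v=\min_c\sum_ip_i(v_i-c)^2\ge\gamma\|v\|^2 .$$

So (2) is $\gamma$-strongly convex in $\|\cdot\|_M$ on this ball. It therefore exceeds its value at $\overline W$ on a sphere of radius $O(\sqrt{d\ell})$, which fits in the ball because $\eta\sqrt{d\ell}\le c_0$. By convexity, $\Delta=\widehat W-\overline W$ has $\|\Delta\|_M\lesssim\sqrt{d\ell}$.

Let $\mathcal H$ be the Hessian of (2) at $\overline W$, which does not depend on the labels. Stationarity and Taylor's theorem give

$$\mathcal H\Delta=\sum_s\xi_sx_s^T-\eta^2\overline W-\sum_s\zeta_sx_s^T,\qquad\|\zeta_s\|\lesssim\|\Delta x_s\|^2 .$$

For a unit vector $v\perp\mathbf 1$, set $U=\mathcal H^{-1}(vx_t^T)$. By (7), $\gamma\|U\|_M^2\le\langle v,Ux_t\rangle\le2\eta\|U\|_M$, so $\|U\|_M\lesssim\eta$. Moreover,

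$$\langle v,\Delta x_t\rangle=\sum_s\langle\xi_s,Ux_s\rangle-\eta^2\langle U,\overline W\rangle-\sum_s\langle\zeta_s,Ux_s\rangle .$$

The first term defines $\langle v,e_t^j\rangle$, and is $O(\eta\sqrt\ell)=O(\tau)$ by Hoeffding's inequality. The second is $O(\eta\|U\|_M)=O(\eta^2)$. By Cauchy–Schwarz and (7), the third is

$$\lesssim\|U\|_M\,\|\Delta\|_M\max_{s\in A}\|\Delta x_s\|\lesssim\eta^2d\ell=d\tau^2 .$$

Letting $v$ range over an orthonormal basis of $\mathbf 1^\perp$ finishes the proof. □

For $k=0$, Lemma 4 gives $|g_a(b_t)-g_a(u_t^*)|\lesssim c_0\epsilon$, and Theorem 2 follows from Lemma 2. From now on $k\ge1$ and $a$ is fixed. Derivatives of $g$ of each fixed order are bounded on $\mathbb R^K$. On the good event, Lemma 4 therefore gives

$$\|\phi_t\|\lesssim1,\qquad\|\theta(\overline W)\|\lesssim1,\qquad|\pi_t|\lesssim\tau^{k+1}.\tag{8}$$

### B.3. The number of cost queries

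**Lemma 5.** *On the good event, at most $T2^{-h}$ rounds reach level $h$, and this level stores at most $4n$ of them.*

*Proof.* Let $n_h$ be the number of rounds that reach level $h$. For such a round, let $Z_t$ be the indicator that its coin succeeds. Let $F_t$ indicate that $\|\phi_t\|_{V^{-1}}\le\alpha$ and that some probe has $|\Lambda(\pi)|>\epsilon/8$. The value of $F_t$ is determined before the coin is tossed.

Conditionally on what precedes the toss, both $e^{Z_t-2q_h}$ and $e^{F_t(q_h/2-Z_t)}$ have mean at most 1. Markov's inequality applied to their products gives, on the good event,

$$\sum_tZ_t\le2q_hn_h+4\ell,\qquad\frac{q_h}2\sum_tF_t\le\sum_tF_tZ_t+4\ell .\tag{9}$$

We now induct on $h$, starting from $n_0\le T$. If $n_h\le T2^{-h}$, then $q_hn_h\le n$. By Fact 1 and (8), the number of stored rounds with $\|\phi_t\|_{V^{-1}}>\alpha$ is $O(d^k\ell/\alpha^2)$. For large $c_1$ this is at most $n$, and also $n\ge32\ell$. So the level stores at most $3n+4\ell\le4n$ rounds.

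Apply Fact 2 to each probe along the stored rounds, and add the $L$ inequalities. Every round with $F_tZ_t=1$ contributes at least $\epsilon^2/128$ to the left side. By (8) and (1),

$$\sum_tF_tZ_t\lesssim\frac{Ln\tau^{2k+2}}{\epsilon^2}\lesssim c_1c_0^2\,n,$$

which is at most $n/8$ for small $c_0$.

If $q_h=1$, no round is passed on. Otherwise (9) gives $n_{h+1}\le\sum_tF_t\le n/(2q_h)=T2^{-h-1}$. □

Thus $N^{\rm co}\le4nK(H+1)\lesssim\ell^3d^k/\epsilon^2$ on the good event.

### B.4. Proof of Theorem 2

It remains to show that accepted estimates are accurate. The next lemma says that independent noise has a constant chance of not shrinking a multi-affine function.

**Lemma 6.** *Let $\Xi_0,\dots,\Xi_k$ be disjoint fixed collections of the vectors $\xi_s$, and let the real function $F$ be affine in each collection separately. Then*

$$\mathbb P\big(|F(\Xi_0,\dots,\Xi_k)|\ge|F(0,\dots,0)|\big)\ge(p_{\min}/16)^{k+1}.$$

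*Proof.* Consider first a linear form $X=\sum_sY_s$ with $Y_s=\langle v_s,\xi_s\rangle$. Each value of $Y_s$ has probability at least $p_{\min}$, so $\mathbb EY_s^4\le(\mathbb EY_s^2)^2/p_{\min}$. By independence, $\mathbb EX^4\le4(\mathbb EX^2)^2/p_{\min}$. If $X$ is not identically zero, the inequalities of Cauchy–Schwarz and Hölder give

$$\mathbb P(X>0)\ge\frac{(\mathbb EX_+)^2}{\mathbb EX^2}=\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac{p_{\min}}{16}.$$

So $\mathbb P(X\ge0)\ge p_{\min}/16$ in all cases.

We may assume $F(0,\dots,0)\ge0$. Replace the zeros by $\Xi_0,\dots,\Xi_k$ one at a time. Given the earlier collections, each increment is a linear form in the new one. Hence all the increments are nonnegative with the stated probability. □

Fix a level $h$ and a round $t$. Let $\mathcal G$ be the sigma-field generated by all the coins and by the labels owned by the pilot and by the estimators of levels below $h$.

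Whether a round reaches level $h$, and whether it is stored there, does not depend on the answers to cost queries or on the probes of level $h$. Hence $S$, the $b_s$ and the $\lambda_s$ are $\mathcal G$-measurable. So is the event that round $t$ reaches step (ii) of this level. The labels of rounds without a class query, and those owned by the estimators of level $h$, are independent of $\mathcal G$.

Suppose that $t$ reaches step (ii). Then

$$\|\lambda\|_2^2=\phi_t^TV^{-1}(V-I)V^{-1}\phi_t\le\alpha^2 .$$

On the good event, Lemma 5 gives $\|\lambda\|_1\le2\alpha\sqrt n\lesssim\sqrt{c_1d^k\ell}$. By (1), every sequence $f$ with $|f_s|\lesssim d\tau^{k+2}$ then has

$$|\Lambda(f)|\lesssim\sqrt{c_1d^k\ell}\;d\tau^{k+2}\le c_0\sqrt{c_1}\,\epsilon .\tag{10}$$

Define $\pi_s^*$ by (3) with every $u_s^{j_i}$ replaced by $u_s^*$. By Taylor's theorem and Lemma 4,

$$g(u_s^*)=\langle\phi_s,\theta(\overline W)\rangle+\pi_s^*+O(\tau^{k+2}).$$

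The functional $\Lambda$ maps the first term to $\langle V^{-1}\phi_t,\theta(\overline W)\rangle=O(\alpha)$, and (10) covers the last term. Hoeffding's inequality, applied conditionally on $\mathcal G$, gives

$$\Big|\sum_{s\in S}\lambda_s\big(C(y_s,a)-g(u_s^*)\big)\Big|\lesssim\alpha\sqrt\ell=c_0\epsilon .$$

Together these bounds show that

$$\Big|g(u_t^*)-\sum_{s\in S}\lambda_sC(y_s,a)\Big|\le|\Lambda(\pi^*)|+O(c_0\sqrt{c_1}\,\epsilon).\tag{11}$$

For each probe $\pi$ of level $h$, define $\tilde\pi_s$ by (3) with $u_s^{j_i}$ replaced by $u_s^*+e_s^{j_i}$. By Lemma 4, $|\pi_s-\tilde\pi_s|\lesssim d\tau^{k+2}$ on the good event, so (10) applies to this difference.

Conditionally on $\mathcal G$, the number $\Lambda(\tilde\pi)$ is affine in the noise of each of the probe's $k+1$ estimators. At zero noise it equals $\Lambda(\pi^*)$. The $L$ probes use disjoint sets of labels. So by Lemma 6, for large $c_1$, some probe has $|\Lambda(\tilde\pi)|\ge|\Lambda(\pi^*)|$, except with probability $e^{-4\ell}$. We include this in the good event.

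If the round passes the test in step (ii), it follows that

$$|\Lambda(\pi^*)|\le\epsilon/8+O(c_0\sqrt{c_1}\,\epsilon).$$

For small $c_0$, the right side of (11) is then at most $\epsilon/2$. Lemma 2 gives the regret bound, and Sections B.2 and B.3 gave the query bounds. □

### B.5. Proof of Theorem 3

We run the usual version-space rule separately for each $a$. Write $f_W(x)=g_a(Wx)$ and $f^*=f_{W^*}$. Let $S$ be the set of rounds on which this copy has requested a query, and let $\hat f$ be the least-squares fit over $\mathcal W$ on $S$. By Fact 4, there is $\beta$ with $1\le\beta\lesssim d\ell$ such that, with probability $1-1/T$, the set

$$\mathcal V=\Big\{W\in\mathcal W:\sum_{s\in S}(f_W(x_s)-\hat f(x_s))^2\le\beta\Big\}$$

contains $W^*$ at all times. We work on this event.

Request a cost query if the values $\{f_W(x_t):W\in\mathcal V\}$ have diameter above $\epsilon/2$. Otherwise set $\hat g_a=\hat f(x_t)$. Predict as in steps 3 and 4 of Algorithm 1. Lemma 2 gives (4).

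To count queries, we clear the denominator of the logistic model. Let $W_i$ be row $i$ of $W$, and define

$$F_W(x)=\frac1K\sum_ie^{\langle W_i,x\rangle}\big(C(i,a)-f^*(x)\big).$$

This is $f_W(x)-f^*(x)$ times a factor in $[1/e,e]$. So whenever a query is requested on round $t$, some $W\in\mathcal V$ satisfies

$$|F_W(x_t)|\ge\frac\epsilon{4e},\qquad\sum_{s\in S}F_W(x_s)^2\le4e^2\beta .\tag{12}$$

Expanding the exponentials gives $F_W(x)=\sum_{j\ge0}\langle w_j,\psi_j(x)\rangle/j!$, where

$$w_j=K^{-1/2}\big(W_i^{\otimes j}\big)_{i\le K},\qquad\psi_j(x)=K^{-1/2}\big((C(i,a)-f^*(x))\,x^{\otimes j}\big)_{i\le K}.$$

Both vectors have norm at most 1.

We split this series into a head and a tail, as in the information-gain bounds of Vakili et al. (2021). Put $\sigma=\sum_{j>k}1/j!\le2/(k+1)!\le\epsilon/128$. Let $h_j=1$ for $j\le k$ and $h_j=\sqrt{\sigma/\beta}$ for $j>k$. Define

$$\phi(x)=\big(h_j\psi_j(x)/\sqrt{j!}\big)_{j\ge0},\qquad\theta=\big(w_j/(h_j\sqrt{j!})\big)_{j\ge0}.$$

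Then $F_W=\langle\theta,\phi\rangle$ and $\|\theta\|^2\le e+\beta$. The head $j\le k$ of $\phi$ has dimension $D=O(d^k)$ and squared norm at most $e$. The tail has squared norm at most $\sigma^2/\beta$. Only the span of the $T$ observed tails matters, so we may work in finite dimension.

With $V=I+\sum_{s\in S}\phi(x_s)\phi(x_s)^T$, the bounds (12) give $\|\theta\|_V^2\le34\beta$. By Cauchy–Schwarz, $\|\phi(x_t)\|_{V^{-1}}^2\ge2^{-12}\epsilon^2/\beta$.

Suppose that this copy requests $N$ queries in all. Bound the final $\det V$ by the product of the determinants of its head and tail blocks (Fischer's inequality), and use $\log\det(I+X)\le\operatorname{tr}X$ on the tail. Fact 1 yields

$$\frac{N\epsilon^2}{2^{12}\beta}\le2D\log(1+eT)+\frac{2N\sigma^2}\beta .$$

The last term is at most half the left side. Hence $N\lesssim\beta D\ell/\epsilon^2\lesssim\ell^2d^{k+1}/\epsilon^2$. Summing over $a$ completes the proof. □
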